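# Cayley Coordinates on Homogeneous Spaces: Existence, Rigidity, and a Gap at √3

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the Cayley map from the horizontal space to a quotient SO(N)/H, where H is any proper closed subgroup. We show that it always gives almost-global coordinates on a canonical open domain. We then determine when the whole horizontal space can be used. The map is injective exactly for Stiefel manifolds. It is everywhere nonsingular exactly when the identity component of H is a standard SO(k) or SU(2). These are also exactly the quotients that satisfy the transversality hypothesis of Tian, Hu, Yao, and Li, and exactly those on which no smooth objective acquires a spurious local minimizer. For every other H of dimension at least two, the spectral norm of the nearest singular point lies in [1, √2], with two exceptions: it equals √3 when the identity component is a standard SU(3) or G₂. A sharp condition-number bound, valid for all H, gives a restart radius that needs no transversality assumption.

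## 1. Introduction

Let H be a proper closed subgroup of SO(N), and consider
$$
\min_{x\in\mathcal M} f(x),\qquad \mathcal M=\mathrm{SO}(N)/H. \tag{P}
$$
Orthonormal frames, subspaces, nested subspaces, and orthogonal complex structures all arise from suitable choices of H. Write $\mathfrak h$ for its Lie algebra and $\mathfrak m=\mathfrak h^\perp\subset\mathfrak{so}(N)$ for the horizontal space. The *horizontal Cayley map* is
$$
\Phi:\mathfrak m\to\mathcal M,\qquad \Phi(Y)=C(Y)H,\qquad C(Y)=(I+Y)(I-Y)^{-1}.
$$
It replaces (P) by the minimization of $f\circ\Phi$ over a vector space.

Tian, Hu, Yao, and Li [1] run Euclidean BFGS in almost-global coordinates and restart when the coordinates become large. They bound the condition number of $D\Phi$ for every H that satisfies a transversality inequality, and they verify this inequality for Stiefel manifolds. We ask which other quotients satisfy it, and how far Cayley coordinates remain valid on those that do not.

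### 1.1. Literature Review

Cayley coordinates are well understood for particular quotients. Jauch, Hoff, and Dunson [2], building on [3], parametrize almost all of a Stiefel manifold by the whole horizontal space. They parametrize almost all of a Grassmannian by the open spectral unit ball. Kume and Yamada [4] develop the Stiefel chart for optimization, and Jensen and Zimmermann [5] study its conditioning. A differently translated Stiefel map, which has singular points, is analyzed in [6]. Cayley coordinates on classical symmetric spaces appear in [7].

For general H, the closest result is the conditional bound in [1, §3.2.2]. That paper also points out that an almost-global chart of a group need not induce one on a quotient. Kahan [8] showed that every unitary matrix, after multiplication by a diagonal unitary matrix, has a Cayley transform with zero diagonal. Our existence proof extends his idea of optimizing a determinant over a coset.

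Lemire, Popov, and Reichstein [9] classify the simple algebraic groups that are equivariantly birational to their Lie algebras. Their question allows any such map and concerns groups. Ours fixes the classical map and varies the quotient.

Three further ideas are borrowed. Differentiating a maximum to prove that the maximizer is unique is standard in optimal transport [10]. Measuring an embedding through a long-root subalgebra goes back to Dynkin [11]. Our local analysis of singular points follows Warner's treatment of the conjugate locus [12]. The general relation between parametrizations and spurious minimizers is developed in [13].

### 1.2. Contribution

The paper has three main results.

- **Existence.** Every quotient SO(N)/H has almost-global Cayley coordinates on an explicitly described domain (Theorem 3.3). The bound of [1] extends to all H, with one additional factor that cannot be removed (Proposition 3.2).
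- **A gap theorem.** If $\dim H\ge2$, the spectral norm of the nearest singular point belongs to $[1,\sqrt2]\cup\{\sqrt3,\infty\}$. We identify all H with the last two values (Theorem 3.4).
- **Rigidity.** Transversality, nonsingularity, and absence of spurious local minimizers are equivalent. We classify the subgroups for which they hold, and those for which $\Phi$ is injective (Theorem 3.6).

Section 2 fixes notation and Section 3 develops these results. Section 4 applies them to common matrix manifolds, and Section 5 concludes. The two longer proofs are in the appendices.

## 2. Preliminaries

Matrices carry the inner product $\langle X,Y\rangle=\operatorname{tr}(X^\top Y)$, and $\mathcal M$ carries the quotient metric. Put $d=\dim\mathcal M$, and let $P_{\mathfrak h}$ and $P_{\mathfrak m}$ be the orthogonal projections. We have $[\mathfrak h,\mathfrak m]\subset\mathfrak m$. Left translations are isometries, so all results hold at any chart center.

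### 2.1. Almost-global coordinates and transversality

Following [1], *almost-global coordinates* are a diffeomorphism from an open subset of $\mathbb R^d$, possibly disconnected, onto the complement of a closed null set in $\mathcal M$.

For $Y\in\mathfrak m$, define an operator on $\mathfrak{so}(N)$ by
$$
L_YT=(I+Y)T(I-Y)=T+[Y,T]-YTY.
$$
This is the second exterior power of $I+Y$. Its singular values therefore lie in $[1,1+\|Y\|_2^2]$, and $\det L_Y=\det(I+Y)^{N-1}$. The *transversality hypothesis* of [1] reads
$$
\|L_Y^{-1}Z\|_F\le(1+\|Y\|_2^2)\,\|P_{\mathfrak m}L_Y^{-1}Z\|_F
\qquad\text{for all }Y,Z\in\mathfrak m. \tag{1}
$$

**Definition 2.1 (Singular radius).** The singular radius of H is
$$
r_H=\inf\{\|Y\|_2:\ Y\in\mathfrak m,\ D\Phi(Y)\text{ is singular}\},
$$
with $\inf\varnothing=\infty$.

### 2.2. Standard subgroups

The algebras $\mathfrak{so}(k)$, $\mathfrak{su}(2)$, $\mathfrak{su}(3)$, and $\mathfrak g_2$ act naturally on $\mathbb R^k$, $\mathbb R^4=\mathbb C^2$, $\mathbb R^6=\mathbb C^3$, and $\mathbb R^7$, respectively. A copy in $\mathfrak{so}(N)$ is *standard* if, up to conjugation in O(N), it acts in this way on one subspace and by zero on the orthogonal complement. We use the same word for the corresponding connected groups. The zero algebra is the standard $\mathfrak{so}(1)$.

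Recall that $\mathfrak{so}(4)$ is the orthogonal sum of two commuting standard copies of $\mathfrak{su}(2)$. We call them *opposite*.

For a standard $H=\mathrm{SO}(k)$, the quotient is the Stiefel manifold $\mathrm{St}(N,N-k)$. In this case $\Phi$ is known to give almost-global coordinates on all of $\mathfrak m$; see [2, §3.1] and [1, §2.3].

## 3. Coordinates and singularity analysis

We first reduce the differential to a symmetric operator on $\mathfrak h$. Interpreting this operator as a Hessian gives the coordinate domain. Estimating its eigenvalues gives the classification.

### 3.1. The Cayley map and its differential

For $Y\in\mathfrak m$, define symmetric operators on $\mathfrak h$ by
$$
S_YW=P_{\mathfrak h}(YWY),\qquad K_Y=I-S_Y.
$$
Set
$$
\beta=\max\{\langle W,YWY\rangle:\ W\in\mathfrak h,\ Y\in\mathfrak m,\ \|W\|_F\le1,\ \|Y\|_2\le1\}.
$$
Then $0\le\beta\le1$. If $\mathfrak h=0$, we regard $K_Y$ as positive definite with determinant one.

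**Lemma 3.1 (Jacobian).** In the orthonormal frame obtained by left translation, $D\Phi(Y)$ is $J_Y=2P_{\mathfrak m}L_Y^{-1}|_{\mathfrak m}$. Moreover,
$$
\det J_Y=\frac{2^d\det K_Y}{\det(I+Y)^{N-1}},\qquad
\ker J_Y=L_Y(\ker K_Y),\qquad r_H=\beta^{-1/2}. \tag{2}
$$

*Proof.* Differentiating $C(Y)=2(I-Y)^{-1}-I$ gives
$$
C(Y)^\top DC(Y)[Z]=2L_Y^{-1}Z. \tag{3}
$$
This proves the formula for $J_Y$. Since $[Y,\mathfrak h]\subset\mathfrak m$, we have $P_{\mathfrak h}L_Y|_{\mathfrak h}=K_Y$. The kernel formula follows, and the determinant formula is Jacobi's identity for complementary minors.

If $J_Y$ is singular, then $S_Y$ has eigenvalue one, so $\beta\|Y\|_2^2\ge1$. Conversely, suppose $\beta>0$. A maximizing $Y$ has norm one, and $\beta$ is the largest eigenvalue of $S_Y$. Hence $\beta^{-1/2}Y$ is a singular point. ∎

The same constant controls conditioning inside the singular radius.

**Proposition 3.2 (Conditioning on every quotient).** Let $Y\in\mathfrak m$ and $r=\|Y\|_2<r_H$. Then, for all $Z\in\mathfrak m$,
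$$
\|P_{\mathfrak m}L_Y^{-1}Z\|_F\ge\frac{1-\beta r^2}{1+r^2}\,\|L_Y^{-1}Z\|_F. \tag{4}
$$
Consequently,
$$
\sigma_{\min}(J_Y)\ge\frac{2(1-\beta r^2)}{(1+r^2)^2},\qquad
\kappa_2(J_Y)\le\frac{(1+r^2)^2}{1-r^2/r_H^2}. \tag{5}
$$

*Proof.* Put $T=L_Y^{-1}Z$. We may assume $P_{\mathfrak h}T\ne0$. Let $W$ be the unit vector along $P_{\mathfrak h}T$, and let $V$ be the unit vector along $L_Y^*W$. Since $L_YT\in\mathfrak m$, we have $\langle T,V\rangle=0$. Also,
$$
c:=\langle W,V\rangle=\frac{\langle K_YW,W\rangle}{\|L_Y^*W\|_F}\ge\frac{1-\beta r^2}{1+r^2}.
$$
Therefore
$$
\|P_{\mathfrak h}T\|_F=\langle T,W-cV\rangle\le\sqrt{1-c^2}\,\|T\|_F,
$$
which proves (4). The singular-value bounds for $L_Y$ give the first part of (5) and $\sigma_{\max}(J_Y)\le2$. The second part follows. ∎

### 3.2. An almost-global domain for every quotient

Put $\delta(Q)=\det((I+Q)/2)$. This function is nonnegative on SO(N), and it is positive exactly on $C(\mathfrak{so}(N))$. Define
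$$
\Omega_H=\{Y\in\mathfrak m:\ K_Y\succ0,\ \ \delta(C(Y)h)<\delta(C(Y))\text{ for all }h\in H\setminus\{I\}\}.
$$
Thus each coset is represented by the matrix that maximizes $\delta$ on it.

**Theorem 3.3 (Existence).** For every proper closed subgroup H, the set $\Omega_H$ is an open neighborhood of zero, and $\Phi|_{\Omega_H}$ gives almost-global coordinates.

*Proof.* Let $Q=C(Y)$ with $Y\in\mathfrak{so}(N)$. Then $Q(I+Q)^{-1}=(I+Y)/2$. For skew-symmetric $X$, it follows that
$$
\frac{d}{dt}\Big|_{0}\log\delta(Qe^{tX})
=\frac{d}{dt}\Big|_{0}\log\delta(e^{tX}Q)
=-\tfrac12\langle Y,X\rangle. \tag{6}
$$
Thus $Q$ is a critical point of $\delta|_{QH}$ exactly when $Y\in\mathfrak m$. In that case, (3) and (6) give
$$
\frac{d^2}{dt^2}\Big|_{0}\log\delta(Qe^{tW})=-\tfrac14\langle W,K_YW\rangle,\qquad W\in\mathfrak h. \tag{7}
$$

We have $0\in\Omega_H$ because $\delta(h)<1$ for $h\ne I$. Fix $Y_0\in\Omega_H$. For all nearby $Y\in\mathfrak m$, the function $W\mapsto\log\delta(C(Y)e^W)$ is critical at zero and strictly concave on a fixed small ball in $\mathfrak h$. This gives the defining strict inequality for $h\neq I$ near $I$. On the rest of H, the inequality persists by compactness. Hence $\Omega_H$ is open.

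On $\Omega_H$, the map $\Phi$ is a local diffeomorphism by (2). It is injective because a coset has at most one strict global maximizer.

It remains to show that the image has full measure. The function $v(Q)=\max_{h\in H}\delta(Qh)$ is Lipschitz, and the zero set of $\delta$ is null. By the theorems of Rademacher and Sard, almost every $Q$ has the following three properties:

- $v(Q)>0$;
- $v$ is differentiable at $Q$;
- $QH$ is not a critical value of $\Phi$.

Take such a $Q$ and a maximizing $h$, and write $Qh=C(Y)$. By (6) and (7), $Y\in\mathfrak m$ and $K_Y\succeq0$. Since $QH$ is not a critical value, $K_Y\succ0$.

For each skew-symmetric $X$, the function $\log v(e^{tX}Q)-\log\delta(e^{tX}Qh)$ is nonnegative and vanishes at $t=0$. Hence
$$
\frac{d}{dt}\Big|_{0}\log v(e^{tX}Q)=-\tfrac12\langle Y,X\rangle .
$$
The left side does not depend on $h$. So $Y$, and therefore $h$, is unique. Thus $Y\in\Omega_H$ and $\Phi(Y)=QH$. ∎

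### 3.3. The gap theorem

An unconstrained method may leave $\Omega_H$. Lemma 3.1 shows that it meets no singularity in the open spectral unit ball. The next theorem shows how rarely this ball can be enlarged by much.

**Theorem 3.4 (Gap).** Suppose $\dim H\ge2$.

1. If $\mathfrak h$ is a standard $\mathfrak{so}(k)$ or $\mathfrak{su}(2)$, then $r_H=\infty$.
2. If $\mathfrak h$ is a standard $\mathfrak{su}(3)$ or $\mathfrak g_2$, then $r_H=\sqrt3$.
3. In all other cases, $1\le r_H\le\sqrt2$.

If $\dim H\le1$, then $r_H=\infty$ exactly when $\mathfrak h$ is a standard $\mathfrak{so}(1)$ or $\mathfrak{so}(2)$.

The proof is in Appendix A. The dimension hypothesis is necessary. A circle that rotates two planes at speeds $q\in\mathbb N$ and $1$ has $r_H^2=(q^2+1)/(2q)$, which is finite but unbounded in $q$.

### 3.4. Spurious minimizers and rigidity

A singular differential does not by itself create spurious minimizers, as the map $t\mapsto t^3$ shows. For the Cayley map, the presence of singular points always does.

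**Proposition 3.5 (Spurious minimizers).** For every $R>r_H$, there are $Y_0\in\mathfrak m$ with $\|Y_0\|_2<R$ and $f\in C^\infty(\mathcal M)$ such that $Y_0$ is a local minimizer of $f\circ\Phi$, but $\Phi(Y_0)$ is not a local minimizer of $f$.

The proof is in Appendix B. We can now answer the question posed in the introduction.

**Theorem 3.6 (Rigidity).** For a proper closed subgroup $H\subset\mathrm{SO}(N)$, the following are equivalent.

1. The transversality inequality (1) holds.
2. $\Phi$ is a local diffeomorphism on all of $\mathfrak m$.
3. For every $f\in C^\infty(\mathcal M)$, the map $\Phi$ sends local minimizers of $f\circ\Phi$ to local minimizers of $f$.
4. The identity component of H is a standard SO(k), $1\le k<N$, or a standard SU(2).

Moreover, $\Phi$ is injective on $\mathfrak m$ if and only if H itself is a standard SO(k).

*Proof.* Statement 1 implies statement 2 by the formula for $J_Y$. Statement 2 means $\beta=0$, and then (4) is (1). Statements 2 and 4 are equivalent by Theorem 3.4. A local diffeomorphism is open, so statement 2 implies statement 3. The converse is Proposition 3.5.

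For a standard SO(k), injectivity was recalled in Section 2.2. Suppose conversely that $\Phi$ is injective.

Every neighborhood of a regular point $Y$ has an image that meets the dense set $\Phi(\Omega_H)$. By injectivity, $Y\in\overline{\Omega_H}$, so $K_Y\succeq0$. Regular points are dense because $\det K_Y$ is a nonzero polynomial. Hence $S_Y\preceq I$ for all $Y\in\mathfrak m$. Since $S_{tY}=t^2S_Y$, we obtain $\beta=0$, and statement 4 holds.

Suppose some $h\in H$ lies outside the identity component $H^\circ$. Choose $Q$ with $\delta(Q)\delta(Qh)>0$. By (6), maximizers of $\delta$ on the disjoint sets $QH^\circ$ and $QhH^\circ$ give two preimages of $QH$. Thus H is connected.

Finally, let H be a standard SU(2). Choose $Y$ in the opposite $\mathfrak{su}(2)$ with $Y^2=-I$ on $\mathbb R^4$. Then $C(\pm Y)$ equals $\pm Y$ on $\mathbb R^4$ and the identity on its complement. Since $-I_4\in\mathrm{SU}(2)$, we have $\Phi(Y)=\Phi(-Y)$. This excludes SU(2). ∎

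## 4. Radii for matrix manifolds

Since $r_H\ge1$, Proposition 3.2 gives a restart radius that is independent of N and H. For $\rho>1$,
$$
\|Y\|_2^2\le\frac{\sqrt{\rho^2+8\rho}-\rho-2}{2}
\quad\Longrightarrow\quad \kappa_2(J_Y)\le\rho .
$$
For example, $\|Y\|_F\le1$ implies $\|Y\|_2^2\le1/2$, and hence $\kappa_2(J_Y)\le9/2$, on every quotient.

**Table 1.** Singular radii and condition-number bounds for $r=\|Y\|_2<r_H$. The subgroups SU(2), SU(3), and G₂ are standard.

| Quotient | $r_H$ | Bound on $\kappa_2(J_Y)$ |
|---|---|---|
| Stiefel manifolds and SO(N)/SU(2) | $\infty$ | $(1+r^2)^2$ |
| Real flags with at most one block of size ≥ 2 | $\infty$ | $(1+r^2)^2$ |
| SO(N)/SU(3) and SO(N)/G₂ | $\sqrt3$ | $(1+r^2)^2/(1-r^2/3)$ |
| Real flags with at least two blocks of size ≥ 2 | $1$ | $(1+r^2)^2/(1-r^2)$ |
| SO(2n)/U(n), $n\ge2$ | $1$ | $(1+r^2)^2/(1-r^2)$ |

The first three rows follow from Theorem 3.4. For the last two, use the notation of Appendix A.1 and take $W=I_1+I_2$ and $E=E_{12}$. For flags, choose the two planes in different blocks. For U(n), choose two orthogonal complex lines with their complex orientations, so that $E$ is antilinear. In both cases $W\in\mathfrak h$, $E\in\mathfrak m$, and $EWE=W$. Hence $\beta=1$.

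**Remark 4.1 (Sharpness).** In these two examples, $E$ anticommutes with $W$, so $Z=EW=\frac12[E,W]$ lies in $\mathfrak m$. Direct calculation gives
$$
L_{rE}^{-1}Z=\frac{(1-r^2)Z+2rW}{(1+r^2)^2}.
$$
Thus the bound on $\sigma_{\min}$ in (5) is attained for every $r<1$. On the Grassmannian of $p$-planes with $p\ge3$ and $N-p\ge3$, there is also a nonzero $Z'\in\mathfrak m$ with $EZ'=0$. Then $J_{rE}Z'=2Z'$, so the condition-number bound is attained as well.

These statements concern the horizontal Cayley map. For Grassmannians, [1] uses the graph chart, which has no singular points.

## 5. Conclusion

The horizontal Cayley map parametrizes almost all of every quotient SO(N)/H once its domain is restricted. It does so without restriction only for Stiefel manifolds. The transversality hypothesis admits, beyond these, only SO(N)/SU(2) and finite quotients of the two families. In every other case with $\dim H\ge2$, each spectral ball of radius greater than $\sqrt3$ contains a spurious local minimizer of some smooth objective. The values $1$ and $\sqrt3$ in Theorem 3.4 are attained. We do not claim that the intermediate constant $\sqrt2$ is optimal.

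## Appendix A. Proof of the gap theorem

By (2), it suffices to estimate $\beta$. We compute it for the standard algebras and for circles. We then show that $\beta<1/2$ and $\dim\mathfrak h\ge2$ force $\mathfrak h$ to be one of the standard algebras.

### A.1. Pairing invariant planes

Write $a\wedge b=ab^\top-ba^\top$. Every nonzero $Z\in\mathfrak{so}(N)$ has the form
$$
Z=\sum_i\lambda_iI_i,\qquad \lambda_i>0,\qquad I_i=v_i\wedge u_i,
$$
where the vectors $u_1,v_1,u_2,v_2,\dots$ are orthonormal. We call $\lambda_i$ the *frequency* of $Z$ on the plane $P_i=\operatorname{span}(u_i,v_i)$.

For $i\ne j$, put $E_{ij}=u_i\wedge u_j-v_i\wedge v_j$. Direct calculation gives $E_{ij}I_iE_{ij}=I_j$ and $E_{ij}I_jE_{ij}=I_i$. For any real combination $X=\sum_lx_lI_l$,
$$
(\operatorname{ad}X)^2E_{ij}=-(x_i+x_j)^2E_{ij}. \tag{8}
$$

A *pairing* is a family of disjoint pairs $\{i,j\}$. Its *gain* is $g=\sum2\lambda_i\lambda_j$, summed over the pairs. The *mass* of a set of planes is the sum of their squared frequencies, and $m$ denotes the total mass.

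The matrix $Y=\sum E_{ij}$ satisfies $\|Y\|_2\le1$ and $\langle Z,YZY\rangle=2g$. Since $\|Z\|_F^2=2m$,
$$
\beta\ge g/m\qquad\text{if }Z\in\mathfrak h\text{ and every }E_{ij}\text{ used lies in }\mathfrak m. \tag{9}
$$

When $\lambda_1\ge\lambda_2\ge\cdots$, the *consecutive pairing* is $\{1,2\},\{3,4\},\dots$. Treating missing frequencies as zero, we have $2\lambda_{2i-1}\lambda_{2i}\ge\lambda_{2i}^2+\lambda_{2i+1}^2$. This pairing therefore satisfies
$$
m-g\le\lambda_1^2. \tag{10}
$$

### A.2. The standard algebras and circles

Suppose $\mathfrak h\subset\mathfrak{so}(U)$ for a subspace $U$. Compressing $Y\in\mathfrak m$ to $U$ preserves $\langle W,YWY\rangle$ and orthogonality to $\mathfrak h$, and it does not increase $\|Y\|_2$. We may therefore compute $\beta$ inside $\mathfrak{so}(U)$.

**The algebras $\mathfrak{so}(k)$ and $\mathfrak{su}(2)$.** For $\mathfrak{so}(k)$, the compression is zero. For $\mathfrak{su}(2)$, it lies in the opposite copy and commutes with $W$, so $\langle W,YWY\rangle=-\|YW\|_F^2$. In both cases $\beta=0$.

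**The algebra $\mathfrak{su}(3)$.** A horizontal matrix acts on $\mathbb C^3$ by $Yx=\mathrm i\,ax+A\bar x$, with $a\in\mathbb R$ and $A^\top=-A$. Its antilinear part is $(Y+\mathrm iY\mathrm i)/2$. Hence
$$
\sum_{i<j}|A_{ij}|^2=\|A\|_2^2\le\|Y\|_2^2 .
$$
After conjugation in SU(3), we have $W=\mathrm i\operatorname{diag}(w_1,w_2,w_3)$ with $\sum w_i=0$. With norms taken over $\mathbb R^6$,
$$
\langle W,YWY\rangle=-a^2\|W\|_F^2+4\sum_{i<j}w_iw_j|A_{ij}|^2 .
$$
For each $i<j$, we have $\|W\|_F^2=4(w_i^2+w_iw_j+w_j^2)\ge12w_iw_j$. Thus $\beta\le1/3$. Equality holds for $w=(1,1,-2)$, $a=0$, and $A=e_1\wedge e_2$.

**The algebra $\mathfrak g_2$.** Its orthogonal complement in $\mathfrak{so}(7)$ consists of the cross-product maps $Y_v:x\mapsto v\times x$. They satisfy
$$
Y_v^2=vv^\top-|v|^2I,\qquad [W,Y_v]=Y_{Wv}\quad(W\in\mathfrak g_2).
$$
In particular, $\|Y_v\|_2=|v|$ and $\|Y_v\|_F^2=6|v|^2$. For $|v|=1$,
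$$
\langle W,Y_vWY_v\rangle=\tfrac12\|[Y_v,W]\|_F^2-\|Y_vW\|_F^2=4|Wv|^2-\|W\|_F^2 .
$$
Every $W\in\mathfrak g_2$ is conjugate to a diagonal element of $\mathfrak{su}(3)\subset\mathfrak g_2$. Hence $\|W\|_2^2\le\|W\|_F^2/3$, with equality for $w=(1,1,-2)$. Thus $\beta=1/3$.

**Circles.** Let $\mathfrak h=\mathbb RZ$. If $Z$ has only one plane, then $\mathfrak h$ is a standard $\mathfrak{so}(2)$. Otherwise $E_{12}\in\operatorname{im}\operatorname{ad}Z\subset\mathfrak m$ by (8), and (9) gives $\beta>0$.

For $Z=qI_1+I_2$, this lower bound is $2q/(q^2+1)$. It is exact, because $\langle I_i,YI_iY\rangle\le0$ and $\langle I_1,YI_2Y\rangle\le2\|Y\|_2^2$.

### A.3. Simple ideals

The compact Lie algebra $\mathfrak h$ is the direct sum of its center and its simple ideals. Let $\mathfrak s$ be a simple ideal and $Z\in\mathfrak s$. The other summands lie in $\ker\operatorname{ad}Z$, so
$$
\mathfrak s^\perp\cap\operatorname{im}\operatorname{ad}Z\subset\mathfrak m. \tag{11}
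$$

Fix a maximal abelian subalgebra $\mathfrak t\subset\mathfrak s$. Each root $\alpha$ determines a subalgebra $\mathfrak a_\alpha\cong\mathfrak{su}(2)$. Let $Z_\alpha\in\mathfrak t\cap\mathfrak a_\alpha$ be its coroot, normalized to correspond to $\operatorname{diag}(\mathrm i,-\mathrm i)$. A root is *long* if it has maximal length. We use the following standard facts about roots and representations [14].

- The $Z_\alpha$ with $\alpha$ long are conjugate under the Weyl group and span $\mathfrak t$.
- For long $\alpha$, the eigenvalues of $\operatorname{ad}Z_\alpha$ on $\mathfrak s_{\mathbb C}$ lie in $\{0,\pm\mathrm i,\pm2\mathrm i\}$. The eigenspaces for $\pm2\mathrm i$ lie in $(\mathfrak a_\alpha)_{\mathbb C}$.
- If $\alpha$ and $\gamma$ are orthogonal long roots, then $[\mathfrak a_\alpha,\mathfrak a_\gamma]=0$. Such a pair exists except in types $A_1$, $A_2$, and $G_2$.
- In a nontrivial irreducible real representation of $\mathfrak a_\alpha$, the frequency list of $Z_\alpha$ is $(2,4,\dots,2l)$ or $(1,1,3,3,\dots,2l-1,2l-1)$.

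**Lemma A.1.** If $\beta<1/2$ and $\alpha$ is long, then the frequency list of $Z_\alpha$ on $\mathbb R^N$ is $(2)$ or $(1,1)$. Thus $\mathfrak a_\alpha$ is a standard $\mathfrak{so}(3)$ or $\mathfrak{su}(2)$.

*Proof.* Decompose $\mathbb R^N$ orthogonally into irreducible $\mathfrak a_\alpha$-modules, and choose the planes inside these summands. Let $b$ be the number of summands with odd frequencies. Form a pairing as follows.

- Pair equal odd frequencies that are at least 3.
- Pair the even frequencies consecutively. Paired values have ratio at most 2, and at most one value, equal to 2, is left over.
- If $b\ge2$, pair all planes of frequency 1 so that partners lie in different summands. This can be done cyclically.
- If $b=1$ and a frequency 2 is left over, pair it with a frequency 1.

The operator $(\operatorname{ad}Z_\alpha)^2$ is symmetric and preserves $\mathfrak s$. By (8), the projection of $E_{ij}$ onto $\mathfrak s$ therefore vanishes when $\lambda_i+\lambda_j\ge3$. For a pair with frequencies $(1,1)$, the projection lies in $\mathfrak a_\alpha$. It vanishes there too, since $\mathfrak a_\alpha$ preserves each summand while $E_{ij}$ joins two different ones. By (11), every $E_{ij}$ used lies in $\mathfrak m$.

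Each pair has frequency ratio at most 2, so its gain is at least $4/5$ of its mass. Let $p$ and $u$ be the paired and unpaired masses. If $p>0$, one of the following cases occurs.

| Unpaired frequencies | $u$ | Paired part | Lower bound on $g/m$ |
|---|---|---|---|
| none | 0 | $p>0$ | $4/5$ |
| $(1)$ | 1 | $p\ge5$ | $2/3$ |
| $(1,1)$ | 2 | $p\ge8$ | $16/25$ |
| $(2)$ | 4 | $p\ge8$ | $8/15$ |
| $(2)$ | 4 | only $(1,1)$ pairs, $g=p\ge4$ | $1/2$ |

Each case contradicts (9). Hence no pair was formed, and the list is $(2)$ or $(1,1)$. ∎

**Lemma A.2.** If $\beta<1/2$, every simple ideal $\mathfrak s$ is a standard $\mathfrak{so}(k)$, $\mathfrak{su}(2)$, $\mathfrak{su}(3)$, or $\mathfrak g_2$.

*Proof.* Decompose the nontrivial part of the $\mathfrak t$-module $\mathbb R^N$ into planes $P_1,\dots,P_n$. Then $\mathfrak t\subset\operatorname{span}(I_1,\dots,I_n)$. Let $\varepsilon_i$ be the coefficient of $I_i$, viewed as a functional on $\mathfrak t$.

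Suppose first that the list in Lemma A.1 is $(2)$. Each long root then has coroot $\pm2I_i$ for some $i$. Hence $\mathfrak t=\operatorname{span}(I_1,\dots,I_n)$, and the long roots are the $\pm\varepsilon_i$. Every nonzero weight of $\mathfrak{so}(N)$ has the form $\pm\varepsilon_i$ or $\pm\varepsilon_i\pm\varepsilon_j$ with $i\ne j$. The latter are too long to be roots of $\mathfrak s$. Irreducibility of the root system forces $n=1$, so $\mathfrak s$ is a standard $\mathfrak{so}(3)$.

Now suppose the list is $(1,1)$. Each long root has a coroot of the form $\pm I_i\pm I_j$. The algebra $\mathfrak a_\alpha$ is a standard $\mathfrak{su}(2)$ on $U_\alpha=P_i\oplus P_j$. This settles type $A_1$.

In types $A_2$ and $G_2$, there are three long roots whose coroots span $\mathfrak t$ and sum to zero. After relabeling and reorienting the planes, these coroots are
$$
I_1-I_2,\qquad I_2-I_3,\qquad I_3-I_1.
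$$
Thus $n=3$, and the nonzero weights of $\mathbb C^N$ are $\pm\varepsilon_1,\pm\varepsilon_2,\pm\varepsilon_3$, each with multiplicity one. These are the nonzero weights of the standard $\mathbb R^6$ in type $A_2$, and of the standard $\mathbb R^7$ in type $G_2$. Characters determine orthogonal representations up to orthogonal equivalence. Hence $\mathbb R^N$ is this representation plus trivial summands.

In the remaining types, choose orthogonal long roots $\alpha$ and $\gamma$. Their coroots are orthogonal, so $U_\alpha=U_\gamma$ or $U_\alpha\perp U_\gamma$. We claim that $\mathfrak{so}(U_\alpha)\subset\mathfrak s$. If $U_\alpha=U_\gamma$, this holds because $\mathfrak a_\alpha\oplus\mathfrak a_\gamma$ has dimension six.

Suppose $U_\alpha\perp U_\gamma$, and put $\mathfrak n=U_\alpha\wedge U_\gamma$. Under $\mathfrak a_\alpha\oplus\mathfrak a_\gamma$, this is the full isotypic component of $\mathfrak{so}(N)$ of type $\mathbb C^2\otimes\mathbb C^2$. Therefore
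$$
\mathfrak n=(\mathfrak n\cap\mathfrak s)\oplus(\mathfrak n\cap\mathfrak s^\perp).
$$
Assume that the second summand is nonzero. Choose an isomorphism $\varphi:\mathfrak a_\alpha\to\mathfrak a_\gamma$ with $\varphi(Z_\alpha)=-Z_\gamma$, and let $\mathfrak d=\{X+\varphi(X):X\in\mathfrak a_\alpha\}$. The module $\mathbb C^2\otimes\mathbb C^2$ has a nonzero $\mathfrak d$-invariant vector. Hence some nonzero $Y\in\mathfrak n\cap\mathfrak s^\perp$ commutes with $\mathfrak d$.

This $Y$ exchanges the irreducible $\mathfrak d$-modules $U_\alpha$ and $U_\gamma$. By Schur's lemma, we can rescale it so that $Y^2=-I$ on their sum. Since $Y$ commutes with $Z_\alpha-Z_\gamma$ and exchanges the two spaces, it anticommutes with $Z=Z_\alpha+Z_\gamma$. Consequently,
$$
YZY=Z,\qquad (\operatorname{ad}Z)^2Y=-4Y.
$$
By (11), $Y\in\mathfrak m$, so $\beta=1$, a contradiction. Thus $\mathfrak n\subset\mathfrak s$, and taking brackets proves the claim.

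Now choose a maximal subspace $U\supset U_\alpha$ with $\mathfrak{so}(U)\subset\mathfrak s$. Since $\dim U\ge4$, no two summands of
$$
\mathfrak{so}(N)=\mathfrak{so}(U)\oplus(U\wedge U^\perp)\oplus\mathfrak{so}(U^\perp)
$$
share an irreducible $\mathfrak{so}(U)$-constituent. So $\mathfrak s$ splits accordingly. The module $U$ is absolutely irreducible, so the middle part of $\mathfrak s$ is $U\wedge U'$ for a subspace $U'\subset U^\perp$.

A nonzero $w\in U'$ would give $\mathfrak{so}(U\oplus\mathbb Rw)\subset\mathfrak s$, contrary to maximality. Hence $\mathfrak{so}(U)$ is an ideal of $\mathfrak s$, and $\mathfrak s=\mathfrak{so}(U)$. ∎

### A.4. The center and products

**Lemma A.3.** If $\beta<1/2$ and $\dim\mathfrak h\ge2$, then $\mathfrak h$ is simple or is a standard $\mathfrak{so}(4)$.

*Proof.* Suppose $Z_0\ne0$ is central, and scale it so that its largest frequency is 1. All its matrices $E_{ij}$ lie in $\operatorname{im}\operatorname{ad}Z_0\subset\mathfrak m$. If the largest frequency were repeated, the consecutive pairing would have $g\ge2$ and $m-g\le1$, giving $\beta\ge2/3$. So every nonzero central element has a simple largest frequency.

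The plane $P_1$ on which $Z_0$ has frequency 1 is therefore $\mathfrak h$-invariant. It follows that $P_1\wedge P_1^\perp\subset\mathfrak m$.

Choose a nonzero $Z_1\in\mathfrak h$ that vanishes on $P_1$, as follows. If $\mathfrak h$ is abelian, take any such element; one exists because $\dim\mathfrak h\ge2$. Otherwise take the coroot of a long root of a simple ideal, noting that a simple ideal acts trivially on an invariant plane. By continuity, there is $t>0$ such that $Z=Z_0+tZ_1$ has spectral norm 1 on $P_1^\perp$.

If $\mathfrak h$ is abelian, $Z$ is central with a repeated largest frequency, which we have excluded. Otherwise, choose planes invariant under both $Z_0$ and $Z_1$. By Lemma A.1, $Z_1$ is nonzero on at most two of them. On one of these, say $P_2$, the frequency of $Z$ is 1.

Pair $P_1$ with $P_2$, and leave the other plane of $Z_1$, if any, unpaired. On the remaining planes $Z=Z_0$; pair these consecutively. Every $E_{ij}$ used lies in $\mathfrak m$. We have $g\ge2$, and (10) gives $m-g\le2$. Thus $\beta\ge1/2$, a contradiction. Hence $\mathfrak h$ is semisimple.

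Suppose $\mathfrak s$ and $\mathfrak s'$ are distinct simple ideals. Choose long-root subalgebras $\mathfrak a\subset\mathfrak s$ and $\mathfrak a'\subset\mathfrak s'$, with coroots $Z$ and $Z'$. By Lemma A.1, $\mathfrak a$ has exactly one nontrivial irreducible summand $U\subset\mathbb R^N$, of dimension 3 or 4. Since $\mathfrak s'$ commutes with $\mathfrak a$, it preserves $U$.

Suppose $\mathfrak s'$ acts trivially on $U$. Then $Z$ and $Z'$ have orthogonal ranges. Rescale both so that all their frequencies equal 1, and pair one plane of $Z$ with one plane of $Z'$. By (8), the resulting $E_{ij}$ lies in the images of both $\operatorname{ad}Z$ and $\operatorname{ad}Z'$. Each simple ideal commutes with $Z$ or with $Z'$, so $E_{ij}\in\mathfrak m$. For $Z+Z'$ we have $g=2$ and $m\le4$, again contradicting (9).

So $\mathfrak s'$ acts faithfully on $U$ and centralizes $\mathfrak a$. The centralizer of $\mathfrak a$ in $\mathfrak{so}(U)$ is zero if $\dim U=3$, and it is the opposite $\mathfrak{su}(2)$ if $\dim U=4$. Thus $\dim U=4$ and $\mathfrak s'=\mathfrak a'$. By Lemma A.1, $\mathfrak a'$ vanishes on $U^\perp$, so $\mathfrak s'$ equals this opposite copy.

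This determines $\mathfrak s'$ from $\mathfrak a$, so there is no third ideal. By symmetry $\mathfrak s=\mathfrak a$, and $\mathfrak h=\mathfrak{so}(U)$. ∎

Lemmas A.2 and A.3, together with the values in Section A.2 and the identity $r_H=\beta^{-1/2}$, prove Theorem 3.4. ∎

## Appendix B. Proof of Proposition 3.5

Let $s(Y)$ be the largest eigenvalue of $S_Y$. Since $R>r_H$, the open cone $\{Y\in\mathfrak m:R^2s(Y)>\|Y\|_2^2\}$ is nonempty. Choose $Y_0$ in it at which the multiplicity $k$ of $s(Y)$ is least. Rescale so that $s(Y_0)=1$. Then $\|Y_0\|_2<R$, and we work inside this ball.

The multiplicity is upper semicontinuous, so it equals $k$ near $Y_0$. Hence $s$ is smooth there. By homogeneity, $\Gamma=\{s=1\}$ is locally a hypersurface transverse to rays. Use coordinates $(y,t)\mapsto(1+t)y$ with $y\in\Gamma$. Lemma 3.1 gives two facts for $y\in\Gamma$:

- $\dim\ker J_y=k$;
- $\det J_{(1+t)y}$ vanishes to order exactly $k$ at $t=0$.

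*Case 1: $\ker J_y\not\subset T_y\Gamma$ at some $y\in\Gamma$.* Move $Y_0$ to that point and shrink $\Gamma$. Then $\Phi|_\Gamma$ has constant rank $d-k$. Its image is locally the zero set of a submersion $\nu$ with values in $\mathbb R^k$.

The image of $D\Phi(y)$ also has dimension $d-k$, so it is the tangent space of this zero set. Therefore $\nu\circ\Phi=t^2w(y,t)$ with $w$ smooth.

Complete $\nu$ to a coordinate system on $\mathcal M$. In the corresponding $k$ rows of the Jacobian, the entries in the $t$-column are $O(t)$ and all others are $O(t^2)$. The determinant is thus $O(t^{2k-1})$, which forces $k=1$. Also $w(Y_0,0)\ne0$, since otherwise the determinant would be $O(t^2)$ along the ray through $Y_0$.

Take $f=\pm\nu$, with the sign of $w(Y_0,0)$. Then $f\circ\Phi\ge0$ near $Y_0$, with equality at $Y_0$. The point $\Phi(Y_0)$ is not even stationary for $f$.

*Case 2: $\ker J_y\subset T_y\Gamma$ for all $y\in\Gamma$.* Now $\Phi|_\Gamma$ has constant rank $d-k-1$. Its image is locally the zero set of a submersion $\nu$ with values in $\mathbb R^{k+1}$, and $\nu\circ\Phi=t\,w(y,t)$ with $w$ smooth.

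Since $D\Phi(Y_0)$ has rank $d-k$, we have $w(Y_0,0)\ne0$. After a linear change of $\nu$, we may assume $w(Y_0,0)=e_1$. Take $f=\nu_1^2-\nu_2^2$. Then
$$
f\circ\Phi=t^2(w_1^2-w_2^2)\ge0
$$
near $Y_0$, with equality at $Y_0$. But $f$ takes negative values arbitrarily near $\Phi(Y_0)$.

In either case, multiplying by a cutoff equal to one near $\Phi(Y_0)$ extends $f$ smoothly to $\mathcal M$. ∎
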